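# A SHORT CONVERGENCE PROOF FOR JUNG'S ALGORITHM FOR SPLIT VARIATIONAL INCLUSION AND PSEUDOCONTRACTIVE FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Jung's strong convergence theorem for a hybrid steepest descent algorithm in Hilbert spaces. The algorithm approximates a common solution, assumed to exist, of a split variational inclusion problem and the fixed point problem of a continuous pseudocontractive mapping. The proof consists of one inequality, one weak compactness argument and one infinite product. It needs no preliminary proof that the iterates are bounded or asymptotically regular, and no lemma on sequences. We keep Jung's positive lower bounds on the step size and the resolvent parameters, but his conditions on successive differences are not used.

**Keywords.** Continuous pseudocontractive mapping; Hybrid steepest descent method; Maximal monotone operator; Split variational inclusion problem; Strong convergence.

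## 1. Introduction

Consider a bounded linear operator $A:H_1\to H_2$ between real Hilbert spaces, and maximal monotone operators $B_1$ on $H_1$ and $B_2$ on $H_2$. The split variational inclusion problem (SVIP) asks for a point of
$$\Gamma=\{x\in H_1: 0\in B_1x,\ 0\in B_2(Ax)\}.$$
It extends the split feasibility problem of Censor and Elfving [5], and is a special case of a problem posed by Moudafi [10] in 2011.

In 2012, Byrne et al. [4] studied the iterates of $J^{B_1}_\lambda(I+\eta A^*(J^{B_2}_\lambda-I)A)$, where $J^B_\lambda=(I+\lambda B)^{-1}$, $L=\|A\|^2$ and $0<\eta<2/L$. Kazmi and Rizvi [7] and Sitthithakerngkiet et al. [12] then sought points of $\Gamma$ that are also fixed by a nonexpansive mapping. In 2018, Yang and Yuan [17] treated a strictly pseudocontractive mapping.

In 2022, Jung [6] allowed any continuous pseudocontractive mapping $T:H_1\to H_1$ with $\Omega:=\Gamma\cap Fix(T)\ne\emptyset$. Starting from $x_0\in H_1$, his algorithm is
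$$\begin{cases} z_n=J^{B_1}_{\lambda_n}(x_n+\eta_nA^*(J^{B_2}_{\nu_n}-I)Ax_n),\\ x_{n+1}=\beta_nx_n+(1-\beta_n)T_{r_n}(\alpha_n\gamma Vx_n+(I-\alpha_n\mu G)z_n),\quad n\ge0.\end{cases}\tag{1.1}$$
Here $T_r$ is the mapping of Zegeye [18] (see Lemma 2.2), $V$ is $l$-Lipschitzian, and $G$ is $\kappa$-Lipschitzian and $\rho$-strongly monotone. Jung assumes that
$$0<\mu<2\rho/\kappa^2,\qquad 0\le\gamma l<\tau:=1-\sqrt{1-\mu(2\rho-\mu\kappa^2)}.\tag{1.2}$$
His control conditions (C1)–(C7), with a misprint in (C6) corrected, can be grouped as follows:

- (J1) $\alpha_n,\beta_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $0<\liminf\beta_n\le\limsup\beta_n<1$;
- (J2) $\{r_n\}$, $\{\lambda_n\}$, $\{\nu_n\}$ and $\{\eta_n\}$ have positive lower bounds, and $\eta_n<1/L$;
- (J3) the successive differences of these four sequences tend to zero.

His main result [6, Theorem 3.1] states that $\{x_n\}$ converges strongly to the unique $q\in\Omega$ satisfying
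$$\langle(\mu G-\gamma V)q,p-q\rangle\ge0\quad\text{for all }p\in\Omega.\tag{1.3}$$
The proof has nine steps. It uses Yamada's contraction estimate [16], the resolvent identity, the lemmas of Suzuki [14] and Xu [15], and the demiclosedness principle.

We know of no other published proof of this theorem, but shorter methods exist for related iterations. Maingé [8] and Saejung and Yotkaew [11] avoid comparing consecutive iterates by making the residuals vanish only along suitable subsequences. Aoyama and Kohsaka [1] proved a general viscosity theorem for sequences of quasinonexpansive mappings. The closest argument to ours that we know is that of Sulaver [13, Lemmas 2.1, 2.2 and Theorem 4.1], for a different split iteration. It first bounds the iterates by induction, using a contraction. It then divides the squared residuals by $\alpha_n$ and uses that bound to control them at the indices where the desired estimate fails.

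In this paper, we also argue at the indices where the desired estimate fails, and this device is not ours. The simplification is that the contraction estimate for the iteration and the boundedness proof can both be omitted. We add three monotonicity inequalities and keep part of the quadratic term supplied by the strong monotonicity of $\mu G-\gamma V$. At the indices in question, completing a square then shows at once that the iterates are bounded and that all residuals vanish. This proves Jung's theorem in full, under weaker conditions on the parameters.

## 2. Preliminaries

In this section $H$ is a real Hilbert space. The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence. Expanding $\|(a-b)+(b-q)\|^2$ gives
$$2\langle a-b,b-q\rangle=\|a-q\|^2-\|b-q\|^2-\|a-b\|^2.\tag{2.1}$$

A mapping $S:H\to H$ is called

(i) *$K$-Lipschitzian* if $\|Sx-Sy\|\le K\|x-y\|$;

(ii) *$m$-strongly monotone*, where $m>0$, if $\langle Sx-Sy,x-y\rangle\ge m\|x-y\|^2$;

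(iii) *pseudocontractive* if $\|Sx-Sy\|^2\le\|x-y\|^2+\|(I-S)x-(I-S)y\|^2$,

in each case for all $x,y\in H$.

An operator $B:H\to2^H$ is *monotone* if $\langle u-v,x-y\rangle\ge0$ whenever $u\in Bx$ and $v\in By$. It is *maximal monotone* if, in addition, it has no proper monotone extension. In that case Minty's theorem [9] says that $J^B_\lambda$ is single-valued and defined on all of $H$ for each $\lambda>0$. We need this theorem only to know that (1.1) is well defined. By definition,
$$z=J_\lambda^Bx\iff (x-z)/\lambda\in Bz.\tag{2.2}$$

The next three facts are textbook material (see [2]). We include their proofs to make the argument self-contained.

**Lemma 2.1.** *Let $B$ be maximal monotone. Then $B^{-1}0$ is closed and convex. If $u_n\in Bp_n$, $p_n\rightharpoonup p$ and $u_n\to0$, then $0\in Bp$.*

*Proof.* By maximality, $0\in Bp$ if and only if $\langle v,y-p\rangle\ge0$ for all $y\in H$ and $v\in By$. Each of these inequalities defines a closed convex set of points $p$. For the second assertion, pass to the limit in $\langle v-u_n,y-p_n\rangle\ge0$. □

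**Lemma 2.2.** *Let $T:H\to H$ be continuous and pseudocontractive. Then $I-T$ is maximal monotone. For $r>0$ and $x\in H$, the problem*
$$\langle y-z,Tz\rangle-\tfrac1r\langle y-z,(1+r)z-x\rangle\le0\quad\text{for all }y\in H\tag{2.3}$$
*has a unique solution $z=:T_rx$, and $T_r=J_r^{I-T}$.*

*Proof.* Put $S=I-T$. Expanding $\|Tx-Ty\|^2=\|(x-y)-(Sx-Sy)\|^2$ shows that $S$ is monotone. Suppose that $\langle u-Sy,x-y\rangle\ge0$ for all $y$. Take $y=x+t(u-Sx)$, divide by $t>0$, and let $t\to0$. This gives $u=Sx$, so $S$ is maximal. Finally, $y-z$ ranges over $H$ in (2.3), so (2.3) says that $rTz=(1+r)z-x$, that is, $x=z+rSz$. □

**Lemma 2.3.** *Let $C\subset H$ be nonempty, closed and convex, and let $F:H\to H$ be $K$-Lipschitzian and $m$-strongly monotone. Then exactly one $q\in C$ satisfies $\langle Fq,p-q\rangle\ge0$ for all $p\in C$.*

*Proof.* For $t>0$, the solutions are the fixed points of $P_C(I-tF)$, where $P_C$ is the metric projection. The mapping $P_C$ is nonexpansive, and
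$$\|(I-tF)x-(I-tF)y\|^2\le(1-2tm+t^2K^2)\|x-y\|^2.$$
So Banach's fixed point theorem applies when $t$ is small. □

## 3. Iterative Algorithms

The following assumptions are in force in this section:

- $A:H_1\to H_2$ is a bounded linear operator between real Hilbert spaces, and $L=\|A\|^2$, which is the spectral radius of $A^*A$;
- $B_1$ and $B_2$ are maximal monotone operators on $H_1$ and $H_2$;
- $T:H_1\to H_1$ is continuous and pseudocontractive, and $\Omega=\Gamma\cap Fix(T)\neq\emptyset$;
- $G:H_1\to H_1$ is $\kappa$-Lipschitzian and $\rho$-strongly monotone, and $V:H_1\to H_1$ is $l$-Lipschitzian;
- $\mu>0$ and $\gamma\ge0$ satisfy $\gamma l<\mu\rho$.

**Theorem 3.1.** *Suppose that $\{\beta_n\}\subset[0,1]$ and $\{\alpha_n\},\{r_n\},\{\lambda_n\},\{\nu_n\},\{\eta_n\}\subset(0,\infty)$ satisfy*

(A1) $\alpha_n\to0$ *and* $\sum_{n=0}^\infty(1-\beta_n)\alpha_n=\infty$;

(A2) $\inf_n\min\{r_n,\lambda_n,\nu_n,\eta_n\}>0$ *and* $\sup_nL\eta_n<2$.

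*Then, for every $x_0\in H_1$, the sequence (1.1) converges strongly to the unique solution $q\in\Omega$ of (1.3).*

*Proof.* Put
$$F=\mu G-\gamma V,\qquad \sigma=(\mu\rho-\gamma l)/2,\qquad K=\mu\kappa+2\gamma l.$$
Then $F$ is $K$-Lipschitzian and, by the Cauchy–Schwarz inequality, $2\sigma$-strongly monotone. The set $\Omega$ is closed and convex by Lemmas 2.1 and 2.2, so Lemma 2.3 provides $q$. Fix $\theta\in(0,1)$ with $L\eta_n\le2\theta^2$ for all $n$, and let $c=(1-\theta)/2$.

Write
$$e_n=(I-J^{B_2}_{\nu_n})Ax_n,\qquad d_n=\mu Gz_n-\gamma Vx_n,\qquad w_n=T_{r_n}(z_n-\alpha_nd_n).$$
Then $x_{n+1}=\beta_nx_n+(1-\beta_n)w_n$, and (2.2) and Lemma 2.2 give
$$\begin{aligned}e_n/\nu_n&\in B_2(Ax_n-e_n),\\ (x_n-z_n-\eta_nA^*e_n)/\lambda_n&\in B_1z_n,\\ (z_n-w_n-\alpha_nd_n)/r_n&=(I-T)w_n.\end{aligned}\tag{3.1}$$
Define the residual $R_n\ge0$ by
$$R_n^2=2\eta_n\|e_n\|^2+\|x_n-z_n\|^2+\|z_n-w_n\|^2.$$
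The choice of $\theta$ and the Lipschitz conditions give
$$\eta_n\|A^*e_n\|\le\theta\sqrt{2\eta_n}\,\|e_n\|\le R_n,\tag{3.2}$$
$$\|d_n-Fw_n\|\le\mu\kappa\|z_n-w_n\|+\gamma l\|x_n-w_n\|\le KR_n.\tag{3.3}$$

**Step 1.** We show that, for all large $n$,
$$\|x_n-q\|^2-\|w_n-q\|^2\ge cR_n^2+2\alpha_n\big(\sigma\|w_n-q\|^2+\langle Fq,w_n-q\rangle\big).\tag{3.4}$$

Compare the three lines of (3.1) with $0\in B_2(Aq)$, $0\in B_1q$ and $0=(I-T)q$. Monotonicity yields
$$\begin{aligned}\|e_n\|^2&\le\langle A^*e_n,x_n-q\rangle,\\ \eta_n\langle A^*e_n,z_n-q\rangle&\le\langle x_n-z_n,z_n-q\rangle,\\ \alpha_n\langle d_n,w_n-q\rangle&\le\langle z_n-w_n,w_n-q\rangle.\end{aligned}$$
Adding these with weights $2\eta_n$, $2$, $2$ and using (2.1), we get
$$\|x_n-q\|^2-\|w_n-q\|^2\ge R_n^2-2\eta_n\langle A^*e_n,x_n-z_n\rangle+2\alpha_n\langle d_n,w_n-q\rangle.$$
By (3.2),
$$2\eta_n\langle A^*e_n,x_n-z_n\rangle\le2\theta\sqrt{2\eta_n}\,\|e_n\|\,\|x_n-z_n\|\le\theta R_n^2.$$
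By (3.3) and the strong monotonicity of $F$,
$$\begin{aligned}\langle d_n-Fq,w_n-q\rangle&\ge2\sigma\|w_n-q\|^2-KR_n\|w_n-q\|\\&\ge\sigma\|w_n-q\|^2-\frac{K^2}{4\sigma}R_n^2.\end{aligned}$$
Since $1-\theta=2c$, inequality (3.4) holds as soon as $\alpha_nK^2\le2\sigma c$.

**Step 2.** Fix $\varepsilon>0$. We show that, for all large $n$,
$$\|x_n-q\|^2-\|w_n-q\|^2\ge\sigma\alpha_n\big(\|w_n-q\|^2-\varepsilon\big).\tag{3.5}$$

Suppose not. Then (3.4) gives a subsequence along which
$$\frac{cR_n^2}{\alpha_n}+\sigma\|w_n-q\|^2+2\langle Fq,w_n-q\rangle<-\sigma\varepsilon.\tag{3.6}$$
For the rest of this step, $n$ runs through that subsequence. Completing the square, we find
$$\frac{cR_n^2}{\alpha_n}+\sigma\Big\|w_n-q+\frac{Fq}{\sigma}\Big\|^2<\frac{\|Fq\|^2}{\sigma}.$$
Hence $\{w_n\}$ is bounded and $R_n\to0$. In particular, $e_n\to0$ by (A2), and $\{d_n\}$ is bounded by (3.3).

Pass to a further subsequence with $w_n\rightharpoonup p$. Then $z_n\rightharpoonup p$, $x_n\rightharpoonup p$ and $Ax_n-e_n\rightharpoonup Ap$. The three left-hand sides in (3.1) tend strongly to zero, by (3.2), (A2) and $\alpha_n\to0$. Lemma 2.1, applied to $B_2$, $B_1$ and $I-T$, gives $p\in\Omega$. But (3.6) implies $2\langle Fq,p-q\rangle\le-\sigma\varepsilon$, which contradicts (1.3).

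**Step 3.** We show that $x_n\to q$.

Choose $N$ such that (3.5) holds for $n\ge N$. Rearranged, it reads
$$\|w_n-q\|^2-\varepsilon\le\frac{\|x_n-q\|^2-\varepsilon}{1+\sigma\alpha_n}.$$
By the convexity of the squared norm, for $n\ge N$,
$$\|x_{n+1}-q\|^2-\varepsilon\le(1-\xi_n)\big(\|x_n-q\|^2-\varepsilon\big),\qquad \xi_n:=\frac{\sigma(1-\beta_n)\alpha_n}{1+\sigma\alpha_n}.$$
Here $0\le\xi_n<1$, and $\sum\xi_n=\infty$ by (A1). Therefore
$$\|x_{n+1}-q\|^2-\varepsilon\le\big(\|x_N-q\|^2-\varepsilon\big)\prod_{k=N}^n(1-\xi_k)\longrightarrow0.$$
Thus $\limsup_n\|x_n-q\|^2\le\varepsilon$. Since $\varepsilon>0$ was arbitrary, $x_n\to q$. □

Jung's theorem is a special case.

**Corollary 3.2** ([6, Theorem 3.1])**.** *Assume (1.2) in place of $\gamma l<\mu\rho$, and assume (J1)–(J3). Then the sequence (1.1) converges strongly to the unique solution $q\in\Omega$ of (1.3).*

*Proof.* We may suppose that $H_1\ne\{0\}$, so that $\rho\le\kappa$. Then $1-\mu(2\rho-\mu\kappa^2)\ge(1-\mu\rho)^2$, and hence $\gamma l<\tau\le\mu\rho$. Also, (J1) implies (A1), and (J2) implies (A2). □

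The minimum-norm result of [6] holds under the weaker conditions as well.

**Corollary 3.3.** *Let the parameters be as in Theorem 3.1, let $z_n$ be as in (1.1), and let*
$$x_{n+1}=\beta_nx_n+(1-\beta_n)T_{r_n}((1-\alpha_n)z_n).$$
*Then $\{x_n\}$ converges strongly to the point of $\Omega$ of least norm.*

*Proof.* Apply Theorem 3.1 with $V=0$, $G=I$ and $\mu=1$. Then (1.3) says that $q=P_\Omega0$. □

For $T=I$ we have $T_r=I$ and $\Omega=\Gamma$, so [6, Corollaries 3.3 and 3.4] also follow.

**Remark 3.4.**

1) The proof differs from that of [6] in the following ways.

   (a) Step 1 of [6], on boundedness, is replaced by completing the square in (3.6).

   (b) Step 2 of [6], which compares consecutive iterates, has no counterpart. This is why the resolvent identity, Suzuki's lemma, (J3) and $\liminf\beta_n>0$ are not needed.

   (c) Steps 3–7 of [6] are replaced by $R_n\to0$ along one subsequence, which comes from the same completed square.

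   (d) The three separate membership arguments in Step 8 of [6] are replaced by Lemma 2.1, and Xu's lemma in Step 9 is replaced by a product.

2) Subsequence methods such as those of [8, 11, 13] already avoid the comparison in (b) for other iterations. The further saving here is (a). For example, [13, Lemma 2.2] assumes an upper bound for the analogue of $-2\langle Fq,w_n-q\rangle$, which a separate contraction and induction argument supplies. In (3.6) the quadratic term does that work. The results of [13] also allow vanishing resolvent parameters, which we do not treat.

3) The individual tools are classical. Combining monotonicity with (2.1) is standard for proximal methods. The use of a quadratic term together with a weak cluster point follows the pattern of convergence proofs for Browder's regularization path [3]. Step 3 is the elementary computation that underlies Xu's lemma [15], and the step size bound $2/L$ is the one in [4].

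4) Condition (J2) permits $\eta_n\to1/L$. In that case the coefficient $\eta_n(1-L\eta_n)$ in Step 4 of [6] tends to zero, so formula (3.28) there does not follow from the estimate preceding it. The proof above covers this case, since $\theta=1/\sqrt2$ is admissible whenever $L\eta_n\le1$ for all $n$.
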